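# A Curvature Dichotomy for a Non-monotone Self-adaptive Trust Region Method at Non-isolated Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast a non-monotone self-adaptive trust region method approaches a Morse–Bott manifold of minimizers when Hessians and sub-problem solutions are exact. The answer depends on the sign of a curvature number $\beta$. Fix the initial radius, and assume that tangent lines in curved directions do not return to the optimal level. If $\beta>0$ and the non-monotone weights are bounded away from zero, every nearby start reaches gradient norm $\varepsilon$ within $2\log_2\log(1/\varepsilon)+O(1)$ function evaluations. The factor 2 is sharp, and the bound can fail if either the self-adaptive radius or the non-monotone test is removed. If $\beta<0$ and the weight is a constant $\eta\in[0,1)$, the number of evaluations has exact order $\log^2(1/\varepsilon)/(1-\eta)$ on an open set of starts. Both cases occur for coercive quartics in four variables with the same set of minimizers.

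## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f\in C^2$. At an iterate $x_k$, a trust region method obtains a trial step from the sub-problem

$$\min\ q_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t. }\|d\|\le\Delta .\tag{1.2}$$

Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and the norm is Euclidean. Throughout, $B_k=\nabla^2f(x_k)$.

Automatic choices of the radius go back to Sartenaer [2] and Zhang et al. [3]. In 2012, Cui and Wu [4] brought the previous step into this choice. The resulting radius is based on

$$R_{k+1}=\frac{\|d_k\|^2}{d_k^TB_{k+1}d_k}\,\|g_{k+1}\| .\tag{1.3}$$

Non-monotone acceptance tests were developed by Grippo et al. [5] and by Zhang and Hager [6]. In 2008, Gu and Mo [7] proposed the reference value

$$D_0=f_0,\qquad D_k=\eta_kD_{k-1}+(1-\eta_k)f_k,\qquad \eta_k\in[\eta_{\min},\eta_{\max}]\subset[0,1).\tag{1.4}$$

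The paper [1] combines (1.3) with (1.4). Its conclusion is $\liminf\|g_k\|=0$, for a bounded level set and bounded matrices.

How far can this be improved to a rate? At minimizers with a positive definite Hessian, radius rules are well understood; see Rieussec and Bastin [8]. Non-isolated minimizers satisfying an error bound are harder. Fast convergence was proved there by Fan [9] for least squares with semidefinite models, and by Yue et al. [10] for cubic regularization. Rebjock and Boumal [11, 12] observed that the Hessian is typically indefinite arbitrarily near such minimizers. Exact solutions of (1.2) then lie on the boundary, and even local capture can fail. They obtained superlinear convergence by using truncated conjugate gradients instead. These works do not determine the rate with exact Hessians and exact solutions.

Starting from their observation, we show that the rate of the method of [1] is governed by

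$$\beta=\min_{u,v}\ \mathrm{II}(u,u)^T\,\nabla^2f(x^*)\,\mathrm{II}(v,v).\tag{1.5}$$

Here $\mathrm{II}$ is the second fundamental form of the manifold of minimizers at $x^*$, and $u,v$ range over unit tangent vectors. Under Assumptions (A1) and (A2) below, and for a fixed initial radius, we prove the following.

- If $\beta>0$ and $\eta_{\min}>0$, all nearby starts converge superlinearly, although indefinite Hessians may occur at every second iteration. On a planar example, the monotone version and the version with a traditional radius both need exponentially more evaluations.
- If $\beta<0$, there is an open set of starts from which (1.3) stays bounded away from zero while $g_k\to0$. Convergence is then not even linear in the number of evaluations. It is slower than that of gradient descent with a small fixed step.

Section 2 recalls the algorithm. Section 3 contains the two theorems and the examples, and Section 4 concludes.

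## 2. Algorithm

A trial step $d$ is judged by the ratio

$$r=\frac{D_k-f(x_k+d)}{\mathrm{Pred}},\qquad \mathrm{Pred}=q_k(0)-q_k(d).\tag{2.1}$$

**Algorithm 2.1** ([1], with exact Hessians)

Step 1. Choose $x_0$, $\Delta_0>\|g_0\|$, $0<c_0<c_1<1$, $0<c_2<1$ and $\varepsilon\ge0$. Put $k=0$.

Step 2. Stop if $\|g_k\|\le\varepsilon$. Otherwise put $p=0$.

Step 3. Let $d$ be any global solution of (1.2) with $\Delta=c_2^p\Delta_k$.

Step 4. If $r<c_0$, increase $p$ by one and return to Step 3.

Step 5. Put $d_k=d$, $r_k=r$, $p_k=p$ and $x_{k+1}=x_k+d_k$.

Step 6. Put

$$\Delta_{k+1}=\begin{cases}\max\{R_{k+1},4\|d_k\|\},& r_k\ge c_1,\\ R_{k+1},& r_k<c_1,\end{cases}\tag{2.2}$$

increase $k$ by one and return to Step 2.

**Remark.** A *run* is a sequence generated with $\varepsilon=0$. It is *well defined* if all its radii are defined and positive. Let $k_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. We measure the cost by

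$$N(\varepsilon)=\sum_{k<k_\varepsilon}(p_k+1),$$

the number of sub-problems solved and of trial values of $f$ computed. The accepted radius is $\hat\Delta_k=c_2^{p_k}\Delta_k$. For comparison, we call a replacement for (2.2) *traditional* if

$$\hat\Delta_k\le\Delta_{k+1}\le\min\{4\hat\Delta_k,\Delta_0\}.\tag{2.3}$$

We use two standard facts [13, Theorem 4.1 and Lemma 4.3]. Every solution of (1.2) has a multiplier $\lambda\ge0$ with

$$(B_k+\lambda I)d=-g_k,\qquad B_k+\lambda I\succeq0,\qquad\lambda(\Delta-\|d\|)=0,\tag{2.4}$$

and it satisfies

$$\mathrm{Pred}\ge\tfrac12\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\}.\tag{2.5}$$

An accepted step has $f_{k+1}\le D_k$, so (1.4) gives $f_{k+1}\le D_{k+1}\le D_k$.

## 3. Local convergence

Let $x^*$ be a local minimizer, normalized so that $f(x^*)=0$.

**(A1)** Near $x^*$ we have $f=\frac12\|F\|^2$, where $F$ is a $C^3$ map into $\mathbb R^m$, $1\le m<n$, and $F'(x^*)$ has rank $m$.

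Put $T=\ker F'(x^*)$, $Q_x(u)=F''(x)[u,u]$ and $Q=Q_{x^*}$.

**(A2)** $f(x^*+u)>0$ for all $u\in T$ with $Q(u)\ne0$.

Assumption (A1) is not limited to least squares problems. It holds at every non-isolated local minimizer of a $C^\infty$ function that is not locally constant and locally satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge cf$. This follows from [11, Theorem 2.16 and Corollary 2.17] and the Morse–Bott lemma [14].

Assumption (A2) prevents jumps to distant minimizers. It holds if $f=\frac12\|F\|^2$ globally with $F$ quadratic, because then $F(x^*+u)=\frac12Q(u)$ for $u\in T$.

Differentiating twice along curves in $F^{-1}(0)$ gives $Q(u)=-F'(x^*)\mathrm{II}(u,u)$. Since $\nabla^2f(x^*)=F'(x^*)^TF'(x^*)$, formula (1.5) becomes

$$\beta=\min\{Q(u)^TQ(v):u,v\in T,\ \|u\|=\|v\|=1\}.$$

**Notation.** We assume (A1) from now on. Fix a ball about $x^*$, of radius $2\delta_0$, on which (A1) holds, three derivatives of $F$ are bounded, and $F'$ is uniformly of full rank. Let $L$ bound $\|Q_x(u)\|$ there for unit $u$. At a point $x$ with $F=F(x)\ne0$, write

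$$t=\|F\|,\quad w=F/t,\quad J=F'(x),\quad \mu=\min\{w^TQ_x(v):Jv=0,\ \|v\|=1\}.$$

For a reference value $D$ and a trial step $d$, write

$$\sigma=D^{1/4},\qquad s=\|d\|,\qquad u=d/s,\qquad\zeta=t/s+s .$$

A superscript $+$ refers to the point $x+d$. A subscript $k$ refers to $x_k$, $D_k$ and the accepted step $d_k$.

We call $(x,D)$ *close* if $\|x-x^*\|\le\delta$ and $0<f(x)\le D\le\delta$, where $\delta$ is sufficiently small in terms of the quantities already fixed. The positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $f,x^*,c_0,c_1,c_2$ and on the numbers $a,K$ below. They do not depend on the weights or the radius.

We have $g=J^TF$ and $B=J^TJ+W$, where $d^TWd=F^TQ_x(d)$ and $\|W\|\le Lt$. Hence

$$q(d)=\tfrac12\|F+Jd\|^2+\tfrac12F^TQ_x(d),\qquad\|g\|\asymp t\le\sqrt2\,\sigma^2.\tag{3.1}$$

Every unit vector $v$ is within $C\|Jv\|$ of a unit vector in $\ker J$, so

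$$\mu\le w^TQ_x(v)+C\|Jv\|.\tag{3.2}$$

**Lemma 3.1.** There is $K_0\ge1$ with the following property. If $(x,D)$ is close and a trial step has $\lambda=0$ or $s\ge K_0t$, then

$$\|F+Jd\|\le Cts,\qquad w^TQ_x(u)\le\min\{\mu,0\}+Ct/s.\tag{3.3}$$

If also $s\le\delta_0$, then $t\le Cs$, $t^+\le Cs^2$, and

$$\|Ju\|+\|J^+u\|\le C\zeta,\qquad \frac{2F^+}{s^2}=Q_x(u)+O(\zeta),\qquad J^+d=-F+O(s^2).\tag{3.4}$$

**Proof.** Put $e=F+Jd$. By (2.4),

$$J^Te+Wd+\lambda d=0.\tag{3.5}$$

We first show that $\lambda\le2Lt$, for which we may assume $s\ge K_0t$. From $q(d)\le q(0)$ we get $\|e\|^2\le t^2+Lts^2$, and so $\|Jd\|\le2t+s\sqrt{Lt}$. Let $P$ be the orthogonal projector onto $\ker J$. For large $K_0$ and small $t$,

$$\|d-Pd\|\le C\|Jd\|\le s/2.$$

Applying $P$ to (3.5) gives $\lambda s/2\le Lts$, as claimed.

Now (3.5) yields $\|J^Te\|\le3Lts$, hence $\|e\|\le Cts$. Multiplying (3.5) by $d^T$, we obtain

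$$s^2\big(t\,w^TQ_x(u)+\lambda\big)=(F-e)^Te\le Ct^2s .$$

Since $B+\lambda I\succeq0$, we have $\lambda\ge\max\{0,-t\mu\}$. This proves (3.3).

Finally, $t\le\|e\|+\|Jd\|\le Cs$. The remaining estimates follow from $Jd=e-F$, $J^+=J+O(s)$ and $F^+=e+\frac12Q_x(d)+O(s^3)$. ∎

**Lemma 3.2.** (a) There is $\theta>0$ such that, for close $(x,D)$, every trial step with $s\le\theta\sigma$ has $r>c_1$. In particular, the inner cycle ends with $\hat\Delta_k\ge\min\{\Delta_k,c_2\theta\sigma_k\}$.

(b) Assume (A2), and fix $a,\bar\Delta,\tau>0$. For close $(x,D)$, every accepted step with $s\le\bar\Delta$ and $\|Q_x(u)\|\ge a$ has $s\le\tau$. If $\beta>0$, the condition on $Q_x(u)$ can be omitted.

**Proof.** (a) If $s\le K_0t$, then (2.5) gives $\mathrm{Pred}\ge cs^2$, while $|f^+-q(d)|\le Cs^3$. As $D\ge f(x)$, we get $r\ge1-Cs>c_1$.

If $K_0t\le s\le\theta\sigma$, Lemma 3.1 gives $f^+\le C\theta^4D$. By (3.1),

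$$\mathrm{Pred}\le\tfrac12t^2+\tfrac12Lts^2\le(1+C\theta^2)D.$$

Thus $r\ge(1-C\theta^4)/(1+C\theta^2)>c_1$ for small $\theta$.

(b) Otherwise there are accepted steps with $x\to x^*$, $D\to0$ and $d\to d^*\ne0$. By (3.3), $d^*\in T$. Either hypothesis gives $Q(d^*)\ne0$. Acceptance gives $f(x^*+d^*)\le0$, contrary to (A2). ∎

The next two lemmas compute the self-adaptive radius after a nearly tangential step and after a Newton step.

**Lemma 3.3.** Fix $a>0$. If $(x,D)$ is close, $\|Q_x(u)\|\ge a$, and $\zeta$ is sufficiently small, then

$$t^+\asymp s^2,\qquad d^TB^+d\asymp s^4+t^2,\qquad R^+\asymp\frac{s^4}{s^4+t^2}.$$

**Proof.** For small $\zeta$, Lemma 3.1 applies, and (3.4) gives the first relation. It also gives

$$d^TB^+d=\|J^+d\|^2+(F^+)^TQ_{x+d}(d)=\|F+O(s^2)\|^2+\tfrac12s^4\big(\|Q_x(u)\|^2+O(\zeta)\big).$$

This is at most $C(s^4+t^2)$. It is at least $cs^4$, and also at least $\frac12t^2-Cs^4$. The second relation follows, and the third follows from (1.3). ∎

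**Lemma 3.4.** Fix $K\ge K_0$. If $(x,D)$ is close, $\lambda=0$ and $s\le Kt$, then $r>c_1$, $s\asymp t$ and $t^+\le Ct^2$. Moreover, (2.2) gives $\Delta^+=4s$.

**Proof.** Since $Kt\le\theta\sigma$ by (3.1), the first three claims follow from Lemmas 3.1 and 3.2(a). By (3.4), $d^TB^+d=t^2+O(t^3)>0$. Hence $R^+\le Ct^2\le4s$. ∎

**Lemma 3.5.** Assume (A2), and fix $a,\bar\Delta>0$. Suppose that $(x_k,D_k)$ is close, $\mu_k\le-a$, and $c_2\theta\sigma_k\le\Delta_k\le\bar\Delta$. Then

$$s_k=c_2^{p_k}\Delta_k\asymp\sigma_k,\qquad\zeta_k\le C\sigma_k,\qquad t_{k+1}\asymp\sigma_k^2,\qquad R_{k+1}\asymp1,$$

with constants independent of $\bar\Delta$.

**Proof.** Since $\mu_k<0$, the matrix $B_k$ has a negative eigenvalue, so all trial steps lie on the boundary. Lemma 3.2(a) gives $s_k\ge c_2\theta\sigma_k$, whence $t_k/s_k\le C\sigma_k$. By (3.3), $\|Q_{x_k}(u_k)\|\ge a/2$.

By Lemma 3.2(b), $\zeta_k$ is then small enough for Lemma 3.3, so $t_{k+1}\asymp s_k^2$. From $f_{k+1}\le D_k$ we get $s_k\le C\sigma_k$. Finally, $t_k\le\sqrt2\sigma_k^2\le Cs_k^2$, so Lemma 3.3 gives $R_{k+1}\asymp1$. ∎

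**Theorem 3.6.** Suppose that (A1) holds, $\beta>0$ and $\eta_{\min}>0$.

(a) Every well defined infinite run converging to $x^*$ has $p_k=0$ for all large $k$. For a constant $N_0$ depending on the run and all small $\varepsilon$,

$$N(\varepsilon)\le2\log_2\log(1/\varepsilon)+N_0.\tag{3.6}$$

(b) Assume also (A2), and fix $\Delta_0$. Every run started sufficiently near $x^*$ is well defined, has $p_k=0$ for all $k\ge1$, reaches or converges to a local minimizer, and satisfies (3.6).

**Proof.** We choose a large $K$ and then a small $\tau$. Call a step *Newton* if $\lambda=0$ and $s\le Kt$. Call it *long* if $Kt<s\le\tau$. We prove two claims for close iterates.

*Claim 1. After an accepted long step, the first trial step is Newton and is accepted.*

A long step has $\zeta\le1/K+\tau$, so $u$ is nearly tangent by (3.4). By compactness and the definition of $\beta$,

$$Q_x(u)^TQ_{x+d}(v)\ge\beta/2\quad\text{for all unit }v\in\ker J^+ .$$

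In particular $\|Q_x(u)\|\ge\beta/(2L)$, and Lemma 3.3 applies. By (3.4),

$$(2F^+/s^2)^TQ_{x+d}(v)\ge\beta/4,\qquad 2t^+/s^2\le L+1.$$

Thus $\mu^+\ge\beta/(4L+4)$.

Suppose that a trial step at $x+d$ had length $s'>Kt^+$. Then (3.2) and (3.3) would give $\mu^+\le C(t^+/s'+t^+)$, which is impossible for large $K$. So all trial steps there have length at most $Kt^+$.

If $r\ge c_1$, then $\Delta^+\ge4s$. If $r<c_1$, then $s>\theta\sigma$, so $t\le Cs^2$ and $\Delta^+=R^+\ge c$. In both cases $\Delta^+>Kt^+$ for small $\tau$, because $t^+\le Cs^2$. The first trial step is therefore interior, hence Newton. It is accepted by Lemma 3.4.

*Claim 2. After a Newton step with $t^+>0$, the first trial step is accepted and is Newton or long.*

Lemma 3.4 gives $\Delta^+=4s\asymp t$. Since $D^+\ge\eta_{\min}t^2/2$, we have $\Delta^+\le\min\{\tau,\theta\sigma^+\}$ for small $t$. So the first trial step is accepted. Since $Kt^+\le Ct^2<\Delta^+$, this step is either long or interior and Newton.

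Suppose now that a Newton or long step is accepted at iteration $l$, and that the later iterates are close. The claims give $p_k=0$ for $k>l$. Until termination, the Newton iterations $k_0<k_1<\cdots$ from $l$ on satisfy $k_0\le l+1$ and $k_{j+1}\le k_j+2$. A long step following iteration $k_j$ has length at most $4Kt_{k_j}$. By Lemmas 3.1 and 3.4,

$$t_i\le Ct_{k_j}^2\qquad(k_j<i\le k_{j+1}).\tag{3.7}$$

Thus $Ct_{k_j}\le(Ct_{k_0})^{2^j}$, with $k_j\le l+1+2j$. This gives (3.6).

(a) Here $s_k\to0$, and $D_k\to0$ because $\eta_{\max}<1$. Suppose that all late steps are neither Newton nor long. Then $\hat\Delta_k=s_k\le Kt_k<c_2\theta\sigma_k$. Lemma 3.2(a) gives $p_k=0$ and $r_k>c_1$. Hence $s_{k+1}\ge4s_k$ for all large $k$, a contradiction. A suitable $l$ therefore exists.

(b) As $x_0\to x^*$, Lemma 3.2 gives $s_0\to0$ and $\hat\Delta_0>Kt_0$. So the first step is Newton or long, and we take $l=0$. Since $t_1\le t_0$, (3.7) shows that the later steps have total length $O(t_0)$. By induction the iterates stay close, and they converge to a zero of $F$. Lemmas 3.3 and 3.4 show that all radii are defined and positive. ∎

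When $\beta<0$, a tangential step can create negative curvature for the next step. The following proof shows that this can persist, because successive directions carry out an approximate alternating minimization of $Q(u)^TQ(v)$.

**Theorem 3.7.** Suppose that (A1) and (A2) hold and $\beta<0$. Fix $\Delta_0$ and $\eta_{\max}<1$. There is an open set $U$, containing a truncated open cone with vertex $x^*$, with the following property. Every run started in $U$ is well defined, is infinite, and converges to a local minimizer. For all $k\ge1$,

$$\Delta_k\asymp1,\qquad p_k=\frac{\log(1/\|g_k\|)}{2\log(1/c_2)}+O(1),\tag{3.8}$$

and for all sufficiently small $\varepsilon$,

$$c\,\frac{\log^2(1/\varepsilon)}{1-\eta_{\min}}\le N(\varepsilon)\le C\,\frac{\log^2(1/\varepsilon)}{1-\eta_{\max}} .\tag{3.9}$$

**Proof.** Choose unit vectors $v_0,\bar v\in T$ with $Q(v_0)^TQ(\bar v)=\beta$, and put $\nu_0=\|Q(v_0)\|$. For small $\alpha>0$, let

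$$U=\{x:\ \|x-x^*\|<\alpha,\ F(x)\ne0,\ \|\nu_0w(x)-Q(v_0)\|<\alpha\}.$$

This set is open. It contains a truncated cone because $F'(x^*)$ is onto. Along a run, define

$$v_{k+1}=u_k,\qquad\nu_{k+1}=2t_{k+1}/s_k^2,\qquad E_k=\|J_kv_k\|+\|\nu_kw_k-Q_{x_k}(v_k)\| .$$

As $\alpha\to0$, we have $E_0\to0$ and $\sigma_0\to0$ uniformly on $U$. Also $\nu_0\mu_0\le\beta+o(1)$, by (3.2) with $v=\bar v$.

Put $a=|\beta|/(2L+2)$. Let $\bar\Delta$ exceed both $\Delta_0$ and the upper bound for $R_{k+1}$ in Lemma 3.5. We show by induction that, for small $\alpha$,

$$(x_k,D_k)\text{ is close},\qquad c_2\theta\sigma_k\le\Delta_k\le\bar\Delta,\qquad E_k\le1,\qquad\nu_k\mu_k\le\beta/2.\tag{3.10}$$

This is true for $k=0$. Assume it up to $k$. Then $\nu_k\le L+1$, so $\mu_k\le-a$ and Lemma 3.5 applies. It gives $\Delta_{k+1}=R_{k+1}\asymp1$ and, with (3.4), $E_{k+1}\le C\sigma_k$.

We apply in turn (3.2) at $x_{k+1}$ with the vector $v_k$, then (3.4) and the definition of $E_k$, and finally (3.3):

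$$\begin{aligned}\nu_{k+1}\mu_{k+1}&\le(\nu_{k+1}w_{k+1})^TQ_{x_{k+1}}(v_k)+C(E_k+\sigma_k)\\&\le Q_{x_k}(u_k)^T(\nu_kw_k)+C(E_k+\sigma_k)\\&\le\nu_k\mu_k+C(E_k+\sigma_k).\end{aligned}\tag{3.11}$$

Next we show that these errors are summable. We have $t_k^2\asymp D_k$. Indeed, $t_0^2=2D_0$, and for $k\ge1$ Lemma 3.5 gives $2D_k\ge t_k^2\ge cD_{k-1}\ge cD_k$. So (2.5) yields $\mathrm{Pred}\ge cD_k$ for the accepted step. Together with Lemma 3.5 and the acceptance test, this gives

$$cD_k\le f_{k+1}\le(1-c)D_k .$$

Put $h_k=\log(1/D_k)$. Since $D_{k+1}/D_k=1-(1-\eta_{k+1})(1-f_{k+1}/D_k)$, it follows that

$$h_{k+1}-h_k\asymp1-\eta_{k+1}.\tag{3.12}$$

The same holds at all earlier indices. Therefore

$$\sum_{i\le k}(s_i+\sigma_i+E_{i+1})\le\frac{C\sigma_0}{1-\eta_{\max}} .$$

For small $\alpha$, chosen independently of $k$, this bound and the sum of the inequalities (3.11) give (3.10) at $k+1$. The induction is complete. The steps are summable and $0<t_k\to0$, which proves the first assertions.

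For $k\ge1$ we have $\Delta_k\asymp1$ and $c_2^{p_k}\asymp\sigma_k\asymp\|g_k\|^{1/2}$. This is (3.8). In particular $p_k+1\asymp h_k$, so (3.12) gives

$$h_{k+1}^2-h_k^2\asymp(1-\eta_{k+1})(p_k+1).$$

Since $\|g_k\|^2\asymp D_k$ and $h_{k+1}-h_k=O(1)$, we have $h_{k_\varepsilon}=2\log(1/\varepsilon)+O(1)$. Summing over $1\le k<k_\varepsilon$ proves (3.9). ∎

**Remark 3.8.** The extra logarithm is caused by the term (1.3). Suppose that the radius (2.2) is capped at $4\|d_k\|$. The proof of Theorem 3.6 is unchanged. In Theorem 3.7 we now have $c_2\theta\sigma_{k+1}\le\Delta_{k+1}\le C\sigma_{k+1}$. The induction still works, but $p_k=O(1)$ for $k\ge1$. For a constant weight $\eta$, (3.12) then gives $N(\varepsilon)\asymp\log(1/\varepsilon)/(1-\eta)$ on $U$. The same count holds for (2.3). By contrast, multiplying (1.3) by a positive constant changes only the constants in both theorems.

**Example 3.9.** For $y,z\in\mathbb R^2$ and $\gamma>0$, let

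$$f(y,z)=\tfrac12\big(\|y\|^2+\|z\|^2-2\big)^2+\tfrac{\gamma^2}{2}\big(\|y\|^2-\|z\|^2\big)^2 .$$

This quartic is coercive, so both assumptions of [1] hold. For every $\gamma$, the minimizers form the torus $\|y\|=\|z\|=1$. The evident residual map $F$ is quadratic and has rank 2 there, so (A1) and (A2) hold.

A unit tangent vector $u=(u',u'')$ has $Q(u)=2(1,\gamma\xi)$, where $\xi=\|u'\|^2-\|u''\|^2$ ranges over $[-1,1]$. Hence

$$\beta=4(1-\gamma^2).$$

Take a constant weight $\eta\in(0,1)$. For $\gamma<1$, all starts near the torus cost $O(\log\log(1/\varepsilon))$ evaluations. For $\gamma>1$, an open set of starts costs $\Theta(\log^2(1/\varepsilon))$. So the shape of the solution set alone does not determine the rate.

**Example 3.10.** Let $f(X,Y)=\frac12\|XY-A\|_F^2$, where the matrices are real of order $l$ and $A$ is invertible. Assumptions (A1) and (A2) hold at every solution. The tangent vectors are $(XZ,-ZY)$, and on them $Q=-2XZ^2Y$. For $l=1$ we have $\beta>0$, and Theorem 3.6 applies.

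Let $l\ge2$. We claim that for every matrix $V\ne0$, the form $\langle V,Q\rangle$ takes a negative value on $T$. Otherwise $G=YV^TX$ satisfies $\operatorname{tr}(GZ^2)\le0$ for all $Z$. Both $I$ and

$$-(l-1)I=\sum_{i<j}(e_ie_j^T-e_je_i^T)^2$$

are sums of squares, so $\operatorname{tr}G=0$. Then $Z=I$ maximizes $\operatorname{tr}(GZ^2)$. Differentiating gives $G=0$, a contradiction.

By compactness, $\mu\le-a$ for some $a>0$ at all non-optimal points near a given solution. In the proof of Theorem 3.7, the restriction on $w(x_0)$ served only to secure this inequality. Thus (3.8) and (3.9) hold for every non-optimal start sufficiently near that solution.

Finally, we show that Theorem 3.6 is sharp and needs both ingredients of [1]. For $j\in\{2,3\}$, let $f^{(j)}$ be a smooth, coercive, rotation invariant function on $\mathbb R^2$ that is positive off the unit circle and near it equals

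$$\phi(\rho)=\tfrac12\rho^2-\rho^{j+1},\qquad\rho=\|x\|-1 .$$

With $F=\rho(1-2\rho^{j-1})^{1/2}$, Assumptions (A1) and (A2) hold, and $\beta=1$.

**Theorem 3.11.** Fix $\Delta_0$, and start with $\rho_0>0$ sufficiently small. As $\varepsilon\to0$, the following hold.

(a) On $f^{(2)}$, with $\eta_{\min}>0$, the difference $N(\varepsilon)-2\log_2\log(1/\varepsilon)$ is bounded.

(b) On $f^{(3)}$, with $\eta_k\equiv0$, we have $N(\varepsilon)\ge c\log(1/\varepsilon)$.

(c) On $f^{(3)}$, with any weights and a traditional rule (2.3), we have $N(\varepsilon)\ge c\log(1/\varepsilon)$.

**Proof.** The iterates stay near the circle because $f_k\le f_0$. By symmetry, the lemmas hold uniformly there. The Hessian has eigenvalues $\phi''(\rho)$ and $\phi'(\rho)/(1+\rho)$, and $\mu=\operatorname{sign}\rho+O(\rho)$.

If $\rho>0$ and the radius is at least $2\rho$, the trial step is the radial Newton step. Lemma 3.4 applies to it, and

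$$\rho^+=\rho-\phi'(\rho)/\phi''(\rho)=-(j^2-1+O(\rho))\rho^j<0.$$

If $\rho<0$, all trial steps lie on the boundary. By (3.4), those with small $\zeta$ give $0<\rho^+\asymp s^2$. In each case below, these two kinds of step alternate.

(a) By Claim 2, $s_{2i+1}=4s_{2i}\asymp\rho_{2i}$. By Claim 1, the following step is again Newton. Thus $|\rho_{2i+1}|\asymp\rho_{2i+2}\asymp\rho_{2i}^2$, and no step is rejected. So $\log_2\log(1/\|g_k\|)-k/2$ is bounded.

(b) Here $D_k=f_k$, so $\sigma_{2i+1}\asymp\rho_{2i}^{3/2}$. Lemma 3.4 gives $\Delta_{2i+1}\asymp\rho_{2i}$. By Lemma 3.5,

$$c_2^{p_{2i+1}}\asymp\rho_{2i}^{1/2},\qquad\rho_{2i+2}\asymp\rho_{2i}^3,\qquad\Delta_{2i+2}\asymp1 .$$

The next step is therefore Newton, and $|\rho_{2i+3}|\asymp\rho_{2i}^9$. If $k_\varepsilon\in\{2i+2,2i+3\}$, then $\varepsilon\ge c\rho_{2i}^9\ge c\,c_2^{18N(\varepsilon)}$.

(c) Lemma 3.2(a) and (2.3) give $\hat\Delta_k\ge c_2\theta\sigma_k$ by induction. Hence the Newton step is taken whenever $\rho_k>0$, and Lemma 3.5 applies whenever $\rho_k<0$. The radius decreases only at rejections. If $k_\varepsilon\in\{2i+2,2i+3\}$, then $s_{2i+1}\ge c_2^{N(\varepsilon)}\Delta_0$ and $\varepsilon\ge cs_{2i+1}^6$. Taking logarithms completes the proof. ∎

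## 4. CONCLUSIONS

With exact Hessians and exact sub-problem solutions, and under (A1) and (A2), the sign of $\beta$ decides how far the convergence result of [1] can be improved near a manifold of minimizers. For $\beta>0$ and $\eta_{\min}>0$, it improves to the sharp bound $2\log_2\log(1/\varepsilon)+O(1)$, which neither ingredient of the method guarantees alone. For $\beta<0$, it cannot be improved even to a linear rate per evaluation. On the open set where we prove this, capping the radius at $4\|d_k\|$ restores a linear rate. We have not treated the borderline case $\beta=0$ or quasi-Newton matrices.
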